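# A SAMPLE SIZE THRESHOLD FOR GLOBAL MINIMIZATION BY STOCHASTIC DIRECT SEARCH WITH CAPPED STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence theorems for direct search with simulation noise guarantee stationarity. We show that generating set search can find global minimizers if it samples less. The method polls a fixed set of directions, keeps its step length below a slowly decreasing cap, and takes about $c\hat\sigma_k^2(\ln k)^\alpha$ replications per point at iteration $k$, where $\hat\sigma_k^2$ estimates the variance. We assume a coercive objective whose gradient is Hölder continuous and bounded away from zero at infinity, with a regular (for example, finite) stationary set. The noise is independent across points, with bounded moments of some order above two and a Hölder continuous variance bounded away from zero. If $\alpha<2$, or if $\alpha=2$ and $c$ is below an explicit constant $c^*$, the iterates almost surely approach the global minimizers along a set of iterations of density one. If $c^*$ is finite and the schedule lies above this threshold, then with positive probability no limit point is a global minimizer.

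## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^p}\ \{F(x):=E[f(x,\xi)]\},\tag{1}$$

where $F$ is smooth, possibly nonconvex, and accessible only through simulated values $f(x,\xi)$. We write $F^*$ for the optimal value and $X^*$ for the set of global minimizers.

Kim and Zhang (2010) applied generating set search (GSS) to sample averages of $f$, with sample size $N_k$ and step length $\Delta_k$ at iteration $k$. Their main result, Theorem 4 of that paper, states that with probability one (w.p.1) $\liminf_k\|\nabla F(x_k)\|=0$ and some limit point is stationary. It requires the probabilities of a wrong decision to be summable, which leads them to sample sizes such as $\ln k/\Delta_k^2$.

Later work allows wrong decisions to occur infinitely often. Audet et al. (2021) and Dzahini (2022) use estimates that are accurate with a fixed probability, at a cost of order $\Delta_k^{-4}$ for a quadratic forcing function. Rinaldi, Vicente, and Zeffiro (2024) reduce this to $\Delta_k^{-2-\epsilon}$ under higher moment conditions, and to $\Delta_k^{-\epsilon}$ with suitably correlated errors. Ding, Rinaldi, and Vicente (2025) use sequential tests. Extrapolating and nonmonotone variants are analyzed by Palmieri, Rinaldi, and Shashaani (2026) and Ding, Tran, and Vicente (2026). For nonconvex objectives these results certify stationarity, and they do not distinguish a global minimizer from a poor local one.

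Global guarantees are known for other methods. Random search obtains them by sampling the whole domain (Homem-de-Mello 2003, Zhou and Spall 2026). Simulated annealing obtains them from randomized uphill moves, with a cooling constant determined by the critical depth of the objective (Hajek 1988; Holley, Kusuoka, and Stroock 1989). Gradient-type recursions can be annealed by injected noise (Gelfand and Mitter 1991) or by their own estimation noise (Maryak and Chin 2008; arXiv:2612.19924).

The idea closest to ours is due to Fink (1998) and Ball, Fink, and Bowler (2003): accept every apparent improvement, and let the sampling error act as a temperature. The correspondence is only approximate, because detailed balance fails. Bouttier and Gavra (2019), who prove convergence of noisy annealing on finite sets with polynomial sample sizes, note that Fink's logarithmic schedule had no proof. Li (2026) derives a Langevin limit for noisy comparisons with small steps at a fixed noise level.

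In this paper we prove that this mechanism works for GSS, with adaptive step lengths and noise of unknown, state-dependent distribution. We cap the step length and take $N_k\approx c\hat\sigma_k^2(\ln k)^\alpha$. Under the assumptions listed in the abstract and stated precisely in Section 4, Theorem 7 strengthens the conclusion of Kim and Zhang in three ways.

- **Global optimality.** Below a threshold on the schedule, w.p.1 the iterates approach $X^*$ along a set of iterations of density one. A reported solution, computed without further simulation, approaches $X^*$ along the whole sequence.
- **Fewer samples.** Each iteration uses $O((\ln k)^\alpha)$ replications on average, for any chosen $\alpha\in(0,2)$. Moreover $E[N_k\Delta_k^2]\to0$, whereas the rules above for independent sampling have $N_k\Delta_k^2\to\infty$.
- **A sharp threshold.** The threshold is $\alpha=2$ and $c=(\gamma\Gamma)^{-2}$, where $\Gamma$ is the critical depth and $\gamma$ is an explicit function of the number of directions. If $\Gamma>0$, the method is trapped with positive probability above it.

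Our assumptions on $F$ are stronger than those of Kim and Zhang. Our extra assumptions on the noise can be removed: a second sampling scheme, which adds artificial noise, has the same threshold under bounded variance alone, even with common random numbers.

Section 2 describes the poll and its behavior under Gaussian errors. Section 3 states the algorithm, Section 4 contains the analysis, and Section 5 works out an example.

## 2 DIRECT SEARCH AND THE GAUSSIAN POLL

At a point $x$ with step length $\Delta$, GSS compares $x$ with the points $x+\Delta d$, $d\in\mathscr D$ (Kolda, Lewis, and Torczon 2003). If a point improves on $x$ by more than $\rho(\Delta)$, the method moves and multiplies $\Delta$ by $\phi$. Otherwise it multiplies $\Delta$ by $\theta$. The forcing function $\rho\ge0$ is nondecreasing with $\rho(t)=o(t)$ as $t\downarrow0$; the choice $\rho\equiv0$ is allowed.

We fix a set $\mathscr D$ of $m$ nonzero vectors spanning $\mathbb R^p$ and factors $\phi>1>\theta>0$ such that

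$$\sum_{d\in\mathscr D}d=0,\qquad \phi^m\theta>1.\tag{2}$$

Coordinate search with doubling and halving satisfies (2). The second condition is of the type used for probabilistic descent by Gratton et al. (2015). A linear change of variables preserves the algorithm and all our assumptions and conclusions, so in the proofs we take $\sum_d dd^T=I$. In particular $\|d\|\le1$.

Let $\mathscr D_0=\mathscr D\cup\{0\}$, and let $W_d$, $d\in\mathscr D_0$, be independent standard normal variables, with distribution function $\Phi$. Define

$$\mu=E\Big[\max_{d\in\mathscr D_0}W_d\Big],\qquad \gamma=\frac{2(m+1)\mu}{m},$$

$$G_d(v)=P\big(d\text{ minimizes }v^Td'+W_{d'}\text{ over }d'\in\mathscr D_0\big).$$

Thus $G(v)$ is the law of the outcome of a poll of a linear function with Gaussian errors. The constant $\mu$ is the progress coefficient from the theory of evolution strategies (Beyer 1993).

**Lemma 1.** *There is $a_1>0$ such that:*

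*(a) $G_d(v)=\frac1{m+1}-\frac\mu m v^Td+O(\|v\|^2)$ as $v\to0$, for each $d\in\mathscr D_0$;*

*(b) $\sum_dG_d(v)\,v^Td\le-a_1\|v\|\min(1,\|v\|)$ for all $v$;*

*(c) $G_0(v)\le1/(m+1)$ for all $v$.*

*Proof.* (a) Let $A_d$ be the event that $W_d$ is the smallest of the $m+1$ variables. Shifting the Gaussian density gives

$$G_d(v)=\frac1{m+1}+\sum_{d'}v^Td'\,E[W_{d'}1_{A_d}]+O(\|v\|^2).$$

By symmetry, the expectation equals $-\mu/(m+1)$ if $d'=d$ and $\mu/(m(m+1))$ otherwise. Now use $\sum_{d'\ne d}d'=-d$.

(b) The function $\Psi(v)=E[\min_d(v^Td+W_d)]$ is concave, with gradient $\sum_dG_d(v)d$. By (a), $\nabla\Psi(v)=-(\mu/m)v+O(\|v\|^2)$. Hence there is $t_0>0$ such that $e^T\nabla\Psi(te)\le-\mu t/(2m)$ for all unit vectors $e$ and $0\le t\le t_0$. By concavity the left side is nonincreasing in $t$, which proves (b).

(c) By log-concavity of $\Phi$ and (2),

$$G_0(v)=E\prod_{d\in\mathscr D}\Phi(v^Td-W_0)\le E[\Phi(-W_0)^m]=\frac1{m+1}.\qquad\square$$

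## 3 THE GSS METHOD WITH POLYLOGARITHMIC SAMPLING

Fix $\alpha,c,\bar\delta>0$. We number the iterations from $k=3$, so that $\ln\ln k>0$, and set

$$b_k=\sqrt c\,(\ln k)^{\alpha/2},\qquad \delta_k=\frac{\bar\delta}{(\ln k)^{\alpha/2}\ln\ln k}.$$

We consider two ways of estimating $F$ at the poll points. Both use fresh samples at every iteration.

- **Scheme S1 (simulation noise only).** Take $N_k^0=1+\lceil(\ln k)^\alpha\rceil$ pilot replications at $x_k$, with sample variance $\hat\sigma_k^2$. At each poll point, average $N_k=1+\lfloor c\hat\sigma_k^2(\ln k)^\alpha\rfloor$ new replications, drawn independently across points.
- **Scheme S2 (added noise).** At each poll point, average $N_k=\lceil(\ln k)^\alpha(\ln\ln k)^3\rceil$ replications, with or without common random numbers. Add an independent $N(0,b_k^{-2})$ variable to each average.

> **I. Initialization.** Choose $x_3\in\mathbb R^p$ and $\Delta_3\in(0,\delta_3]$.
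>
> **II. Algorithm.** For $k=3,4,\dots$
>
> - **Step 1.** Compute estimates $\bar F_k(x_k+\Delta_kd)$, $d\in\mathscr D_0$, by the chosen scheme. Let $\hat d$ have the smallest estimate among $d\in\mathscr D$, with ties broken in a fixed order.
> - **Step 2.**
>   (i) (Successful iteration) If $\bar F_k(x_k+\Delta_k\hat d)<\bar F_k(x_k)-\rho(\Delta_k)$, set $d_k=\hat d$ and $\Delta_{k+1}=\min(\phi\Delta_k,\delta_{k+1})$.
>   (ii) (Unsuccessful iteration) Otherwise, set $d_k=0$ and $\Delta_{k+1}=\min(\theta\Delta_k,\delta_{k+1})$.
> - **Step 3.** Set $x_{k+1}=x_k+\Delta_kd_k$.

Figure 1: Algorithm 1, GSS with capped steps.

Apart from the sampling rule, this is the algorithm of Kim and Zhang with complete polling, no stopping tolerance, and the cap $\delta_k$. It never accepts a point that appears worse than the current one.

For large $n$, the *reported solution* $\hat x_n$ is the center of a smallest closed ball that is centered at one of $x_3,\dots,x_n$ and contains at least $n/\ln n$ of them, counted with multiplicity. This is a continuous version of reporting the most visited state (Alrefaei and Andradóttir 1999).

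## 4 THE ANALYSIS OF THE METHOD

We show that the steps have approximately the mean and covariance of a Langevin diffusion at inverse temperature $\beta_k:=\gamma b_k$. We then bound the probabilities of transitions between stationary sets, using the action functional and change of measure of Freidlin and Wentzell (2012). The process is neither reversible nor time homogeneous, so we pass to occupation times by counting the crossings of cuts.

The assumptions below involve constants $\kappa\in(0,1]$ and $L<\infty$. Let $\sigma^2(x)=\mathrm{Var}[f(x,\xi)]$.

**A1.** $F$ is differentiable, and $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|^\kappa$ whenever $\|x-y\|\le1$.

**A2.** $F(x)\to\infty$ as $\|x\|\to\infty$, and $\liminf_{\|x\|\to\infty}\|\nabla F(x)\|>0$.

**A3.** The stationary set is a union of disjoint compact sets $S_1,\dots,S_l$. Any two points of $S_i$ are joined by a curve in $S_i$ of length at most $L$.

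**A4.** $\sup_x\sigma(x)<\infty$. For Scheme S1 we also require $\inf_x\sigma(x)>0$, $\sup_xE|f(x,\xi)-F(x)|^{2+\kappa}<\infty$, and $|\sigma(x)-\sigma(y)|\le L\|x-y\|^\kappa$.

Assumption A3 holds if there are finitely many stationary points, degenerate or not. Given A2, it also holds for real analytic $F$. Indeed, a compact subanalytic set has finitely many components, and the points of each are joined within it by curves of bounded length (Bierstone and Milman 1988).

By A3, $F$ takes a constant value $F_i$ on $S_i$. The *height* of a continuous path is the maximum of $F$ on it. Let $H_{ij}$ be the infimum of the heights of paths from $S_i$ to $S_j$. The *critical depth* and the threshold constant are

$$\Gamma=\max_i\ \min_{j:\,F_j=F^*}(H_{ij}-F_i),\qquad c^*=\frac1{(\gamma\Gamma)^2}\in(0,\infty].$$

Throughout this section we assume (2) and A1–A4, and in the proofs we take $F^*=0$. Let $\mathscr F_k$ be the history before iteration $k$, with conditional probability $P_k$ and expectation $E_k$. Unless they occur in an almost sure statement, constants $C$, order symbols, and the meaning of "$k$ large" are deterministic and uniform over histories. We write

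$$g_k=\nabla F(x_k),\quad s_k=\Delta_kd_k,\quad v_k=b_k\Delta_kg_k,\quad h_k=\beta_k\delta_k,\quad \tau_k=\frac{\beta_k\Delta_k^2}{2(m+1)}.$$

Note that $h_k$ is a constant multiple of $1/\ln\ln k$.

**Proposition 2.** *There is a deterministic sequence $\varepsilon_k=o(h_k)$ such that $|P_k(d_k=d)-G_d(v_k)|\le\varepsilon_k$ for all $d\in\mathscr D_0$.*

*Proof.* Let $Y_d$ be $b_k$ times the estimation error at $x_k+\Delta_kd$. Then $d_k$ minimizes $v_k^Td+e_d+Y_d$ over $\mathscr D_0$, with ties broken in a fixed order. Here $e_0=-b_k\rho(\Delta_k)$, and the other $e_d$ are $b_k$ times Taylor remainders. For large $k$,

$$|e_d|\le b_k\big(L\delta_k^{1+\kappa}+\rho(\delta_k)\big)=o(h_k).$$

When all but one of the scores are fixed, the values of the remaining score for which a given $d$ wins form a half-line or the empty set. If the $Y_d$ are independent, we can therefore replace the variables $e_d+Y_d$ by $W_d$ one at a time. The total change in each winning probability is at most

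$$\sum_d\Big(|e_d|+\sup_t|P(Y_d\le t)-\Phi(t)|\Big).\tag{3}$$

Consider S1. For independent centered variables and $1\le q\le2$, we have $E|\sum X_i|^q\le2\sum E|X_i|^q$ (von Bahr and Esseen 1965). Applied to the centered squared errors with $q=1+\kappa/2$, this gives $E_k|\hat\sigma_k^2-\sigma^2(x_k)|\le C(N_k^0)^{-\kappa/3}$. Hence $|\hat\sigma_k^2-\sigma^2(x_k)|\le(N_k^0)^{-\kappa/6}$ outside an event of probability $O((N_k^0)^{-\kappa/6})$.

Condition on a pilot sample satisfying this inequality. The $Y_d$ are then independent and centered. By A4, their variances are

$$b_k^2\sigma^2(x_k+\Delta_kd)/N_k=1+O((\ln k)^{-a})$$

for some $a>0$. The Berry–Esseen theorem states that the distribution function of a standardized mean of $N$ i.i.d. variables is uniformly within $CN^{-\kappa/2}$ of $\Phi$, where $C$ depends only on $\kappa$ and a bound on the standardized moment of order $2+\kappa$ (Petrov 1995, Chapter 5). Every negative power of $\ln k$ is $o(h_k)$. Thus both (3) and the exceptional probability are $o(h_k)$.

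For S2, condition on the simulation outputs and absorb $b_k$ times their errors into the $e_d$. The remaining $Y_d$ are independent standard normal. The expectation of (3) is at most $Cb_kN_k^{-1/2}+o(h_k)=o(h_k)$. $\square$

When $x_k$ lies in a fixed bounded set we have $\|v_k\|=O(h_k)$, so Lemma 1(a) and Proposition 2 give

$$E_ks_k=-\tau_kg_k+O\big(\Delta_k(\|v_k\|^2+\varepsilon_k)\big),\qquad E_ks_ks_k^T=\frac{2\tau_k}{\beta_k}\,(I+o(1)).\tag{4}$$

If $\Delta_k$ is far below its cap, the error in the first formula can exceed the drift. As is usual in the analysis of adaptive methods (for example, Dzahini 2022), we compensate by adding a step length term to $F$. The term needed here is logarithmic.

The ratio $\omega_k=(\varepsilon_k^2/\beta_k+\delta_k^{1+\kappa})/(\beta_k\delta_k^2)$ tends to zero. Put $w_k=\beta_k\delta_k^2\sup_{n\ge k}\sqrt{\omega_n}$. This sequence is nonincreasing, and

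$$\varepsilon_k^2/\beta_k+\delta_k^{1+\kappa}=o(w_k),\qquad w_k=o(\beta_k\delta_k^2).\tag{5}$$

In particular $w_k\ge\delta_k^2$ for large $k$, so $\sum w_k=\infty$ and $1/w_k=e^{o(\beta_k)}$. Define

$$u_k=\ln(\delta_k/\Delta_k)\ge0,\qquad Z_k=F(x_k)+w_ku_k.$$

Call iteration $k$ *full* if $\phi\Delta_k>\delta_{k+1}$. At full iterations $u_k$ is bounded. Let $r>0$ be so small that the closed $r$-neighborhoods of the $S_i$ are disjoint. We say that $k$ *rests at* $S_i$ if it is full and $\mathrm{dist}(x_k,S_i)\le r$. Let $k^+$ be the first resting iteration after $k$.

**Proposition 3.** *Let $\eta,M>0$. For every sufficiently small $r$ there is $k_0$ with the following properties.*

*(a) Let $\nu\ge k_0$ be a stopping time and $\nu'$ the first resting iteration with $\nu'\ge\nu$. On $\{\nu<\infty\}$, $\nu'$ is finite w.p.1 and $E[\sum_{\nu\le n<\nu'}w_n\mid\mathscr F_\nu]\le CZ_\nu$.*

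*(b) If $k\ge k_0$ rests at $S_i$ and $H\le M$, then $P_k(\max_{k<n\le k^+}Z_n\ge H)\le e^{-\beta_k(H-F_i-\eta)}$.*

*(c) If $k\ge k_0$ rests at $S_i$, then $P_k(k^+\text{ rests at }S_j)\le e^{-\beta_k(H_{ij}-F_i-\eta)}$.*

*Proof.* Let $\chi_n=-\ln\phi$ if iteration $n$ is successful and not full, and let $\chi_n=-\ln\theta$ otherwise. Then $u_{n+1}-u_n\le\chi_n$. By Lemma 1(c) and Proposition 2, an iteration is unsuccessful with probability at most $1/(m+1)+o(1)$. With $a_0=\ln(\phi^m\theta)/(2m+2)>0$, it follows that for large $n$

$$E_n\chi_n\le-a_0+C\,1_{\{n\text{ full}\}}.\tag{6}$$

Since $w_n$ is nonincreasing, A1 gives

$$Z_{n+1}-Z_n\le X_n:=g_n^Ts_n+L\delta_n^{1+\kappa}+w_n\chi_n.\tag{7}$$

Write $t=\Delta_n\|g_n\|$. By A2, the gradient is bounded away from zero outside the $r$-neighborhoods of the $S_i$. Hence there is $a_r>0$ such that

$$t\ge a_r\delta_n\quad\text{if $n$ is full and not resting.}\tag{8}$$

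(a) By Lemma 1(b) and Proposition 2, for large $n$,

$$E_n[g_n^Ts_n]\le-a_1t\min(1,b_nt)+C\varepsilon_nt\le-\tfrac12a_1t\min(1,b_nt)+C\varepsilon_n^2/\beta_n.$$

The second inequality uses $\varepsilon_n\to0$ if $b_nt\ge1$, and the arithmetic–geometric mean inequality otherwise. With (5) and (6),

$$E_nX_n\le-\tfrac12a_1t\min(1,b_nt)+w_n\big(-a_0+C1_{\{n\text{ full}\}}+o(1)\big).$$

If $n$ is full and not resting, the first term dominates $w_n$, by (8) and (5). Thus $E_nX_n\le-a_0w_n/2$ at every large nonresting iteration. Optional stopping and $Z_n\ge0$ give the inequality in (a). Since $\sum w_n=\infty$, $\nu'$ is finite.

(b) Fix $\zeta\in(0,1)$ with $\zeta M\le\eta/2$, and let $\lambda=(1-\zeta)\beta_k$. Consider $n>k$ with $Z_n\le M$. Then $x_n$ lies in a fixed compact set, $\lambda\le(1-\zeta)\beta_n$, and $\lambda|X_n|=O(h_n)$. Put $q=\tau_n\|g_n\|^2=\beta_nt^2/(2m+2)$. By (4) and (5),

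$$E_n[g_n^Ts_n]\le-(1-o(1))q+C\varepsilon_nt,\qquad E_nX_n^2\le\Big(1+\frac\zeta2+o(1)\Big)\frac{2q}{\beta_n}+Cw_n^2.$$

We have $1-(1-\zeta)(1+\zeta/2)>\zeta/2$, $\beta_nw_n\to0$, and $C\varepsilon_nt\le\zeta q/4+o(w_n)$. Therefore, for large $k$,

$$\frac{E_ne^{\lambda X_n}-1}\lambda\le E_nX_n+\frac\lambda2(1+o(1))E_nX_n^2\le-\frac\zeta4q+w_n\big(-a_0+C1_{\{n\text{ full}\}}+o(1)\big).$$

As in (a), the right side is negative when $n$ is not resting. So $e^{\lambda Z_n}$, $n\ge k+1$, is a supermartingale when stopped at the first $n$ that rests or has $Z_n\ge H$.

For large $k$ we have $Z_{k+1}\le F_i+Cr$, with $C$ independent of $r$. The maximal inequality bounds the probability in (b) by $e^{-\lambda(H-F_i-Cr)}$. This proves (b) once $Cr\le\eta/2$.

(c) Suppose $\max_{k<n\le k^+}Z_n<H\le M$. Consider the polygon that starts at a point of $S_i$ nearest to $x_k$, passes through $x_k,\dots,x_{k^+}$, and ends at a nearest point of the set at which $k^+$ rests. For large $k$, each of its points is within $2r$ of some $x_n$ with $k<n\le k^+$. Since $F(x_n)\le Z_n$ and $F$ is Lipschitz on bounded sets,

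$$\text{the polygon has height at most }H+Cr,\tag{9}$$

with $C$ independent of $r$. Thus, if $Cr<\eta/2$, a transition to $S_j$ forces $\max_{k<n\le k^+}Z_n\ge H_{ij}-\eta/2$. Apply (b) with $\eta/2$ in place of $\eta$ and with $M\ge\max_{i,j}H_{ij}$. $\square$

We next bound transition probabilities from below. For a Lipschitz path $\psi:[0,T]\to\mathbb R^p$ let

$$\mathcal I(\psi)=\frac14\int_0^T\|\psi'(t)+\nabla F(\psi(t))\|^2dt.$$

Let $V(x,y)$ be the infimum of $\mathcal I$ over all $T$ and all paths from $x$ to $y$. It satisfies the triangle inequality. Unit speed segments show that $V(x,y)\le C\|x-y\|$ on bounded sets, so $V$ is continuous. Traversing the curves of A3 slowly shows that $V=0$ on $S_i\times S_i$. Fix $z_i\in S_i$ and put $V_{ij}=V(z_i,z_j)$.

**Proposition 4.** *Let $\eta>0$. For every sufficiently small $r$ and all large $k$, the following holds. If $k$ rests at $S_i$, then with $P_k$-probability at least $e^{-\beta_k(V_{ij}+\eta)}$ some iteration in $(k,k+\delta_k^{-2}]$ rests at $S_j$.*

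*Proof.* Condition on $\mathscr F_k$, and write $\beta,\delta,h$ for $\beta_k,\delta_k,h_k$. Let $\psi$ go at unit speed from $x_k$ to a nearest point of $S_i$, then slowly within $S_i$ to $z_i$, and then along a fixed nearly optimal path to $z_j$. Let it stay at $z_j$ from time $T$ on, which costs nothing. For small $r$ we can arrange that $\mathcal I(\psi)\le V_{ij}+\eta/2$. The time $T>0$, the Lipschitz constant of $\psi$, and a compact set containing $\psi$ can be chosen independently of $k$ and $x_k$.

Let $\ell=\lceil C_1/(\beta\delta^2)\rceil$ and $r'\in(0,r]$, where $C_1$ and $r'$ are chosen below. For large $k$ we have $\ell\le\delta^{-2}=o(k)$. Hence $\beta_n/\beta\to1$ and $\delta_n/\delta\to1$ uniformly for $k\le n\le k+\ell+1$. Set $t_k=0$, $t_{n+1}=t_n+\tau_n$, and

$$\lambda_n=\frac12\Big(\frac{\psi(t_{n+1})-\psi(t_n)}{\tau_n}+g_n\Big).$$

The vector $\lambda_n$ is $\mathscr F_n$-measurable, and $t_{k+\ell}=O(1)$.

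Let $\nu$ be the first $n\ge k$ at which one of the following occurs:

1. $n$ is full and $t_n\ge T$;
2. $\|x_n-\psi(t_n)\|>r'$;
3. $n=k+\ell$.

For $n<\nu$, both $x_n$ and $\lambda_n$ are bounded. Define a probability measure $Q$ by

$$\frac{dQ}{dP_k}=\Lambda:=\prod_{n=k}^{\nu-1}\frac{\exp(\beta\lambda_n^Ts_n)}{R_n},\qquad R_n=E_n\exp(\beta\lambda_n^Ts_n).$$

Since $\beta\lambda_n^Ts_n=O(h)$, expanding the exponential and using (4) gives, for $n<\nu$,

$$\ln R_n=\beta\tau_n(\|\lambda_n\|^2-\lambda_n^Tg_n)+o(h^2),\qquad E_n^Qs_n=\tau_n(2\lambda_n-g_n)+o(h\delta).\tag{10}$$

We now make three estimates under $Q$.

*Duration.* The change of measure multiplies each poll probability by $1+O(h)$, so (6) remains valid. Summing it and using $u_\nu\ge0$ gives

$$a_0E^Q[\nu-k]\le u_k+C\,E^Q\#\{n:k\le n<\nu,\ n\text{ full}\}.$$

Each full $n<\nu$ has $t_n<T$ and $\tau_n\ge\beta\delta^2/C$. The right side is therefore at most $C/(\beta\delta^2)$, with $C$ independent of $C_1$ and $r'$. We fix $C_1$ so that $Q(\nu=k+\ell)\le1/4$.

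*Tracking.* By (10), the increments of $x_n-\psi(t_n)$ have conditional mean $o(h\delta)$ and conditional variance $O(\delta^2)$. We have $\ell h\delta=O(1)$ and $\ell\delta^2\to0$. By Doob's inequality, $\max_{k\le n\le\nu}\|x_n-\psi(t_n)\|\le r'$ with $Q$-probability tending to one.

*Likelihood ratio.* By (10), the increments of $\ln\Lambda$ have conditional mean $\beta\tau_n\|\lambda_n\|^2+o(h^2)$ and conditional variance $O(h^2)$. Since $\ell h^2=O(\beta)$,

$$\beta^{-1}\ln\Lambda-\sum_{n=k}^{\nu-1}\tau_n\|\lambda_n\|^2\to0\quad\text{in $Q$-probability.}$$

By Jensen's inequality and A1,

$$\sum_{n=k}^{\nu-1}\tau_n\|\lambda_n\|^2\le\frac14\sum_{n=k}^{\nu-1}\int_{t_n}^{t_{n+1}}\|\psi'(t)+g_n\|^2dt\le\mathcal I(\psi)+C(r')^\kappa+o(1).$$

We fix $r'$ so that $C(r')^\kappa\le\eta/8$.

For large $k$, the three estimates give an event of $Q$-probability at least $1/2$ on which $\nu$ rests at $S_j$ and $\ln\Lambda\le\beta(V_{ij}+3\eta/4)$. Its $P_k$-probability is at least $\frac12e^{-\beta(V_{ij}+3\eta/4)}$, which proves the claim. $\square$

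The next lemma shows that the upper and lower bounds match across every cut. For a nonempty proper subset $J$ of $\{1,\dots,l\}$, put $H(J)=\min\{H_{ij}:i\in J,\ j\notin J\}$.

**Lemma 5.** *There are $i\in J$ and $j\notin J$ with $F_i+V_{ij}\le H(J)$.*

*Proof.* The sets $B_i=\{x:V(x,z_i)=0\}$ are closed, and $S_i\subset B_i$. They cover $\mathbb R^p$. Indeed, a solution of $\psi'=-\nabla F(\psi)$ starting at any $x$ has zero cost, stays in a compact level set, and has a stationary limit point.

Take any path from $\bigcup_{i\in J}S_i$ to $\bigcup_{j\notin J}S_j$. It meets both closed sets $\bigcup_{i\in J}B_i$ and $\bigcup_{j\notin J}B_j$, and it is covered by them. By connectedness it contains a point $x\in B_i\cap B_j$ with $i\in J$ and $j\notin J$.

Reversing time in $\mathcal I$ gives $V(z_i,x)=V(x,z_i)+F(x)-F_i=F(x)-F_i$. Since $V(x,z_j)=0$, we get $F_i+V_{ij}\le F(x)$, which is at most the height of the path. Take the infimum over paths. $\square$

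**Proposition 6.** *Let $U_i$ be the $P_K$-expected number of iterations in $[K,2K)$ that rest at $S_i$, and let $\eta>0$. For every sufficiently small $r$, all large $K$, and all $i,j$,*

$$U_i\le e^{\eta\beta_K}\Big(Ke^{-\beta_K(F_i-F_j)}+e^{\beta_K(H_{ij}-F_i)}\Big).$$

*Proof.* Write $\beta=\beta_K$, $y_i=U_ie^{\beta F_i}$, $\zeta=\eta/(6l)$, and $\ell=\lceil\delta_{2K}^{-2}\rceil=e^{o(\beta)}$.

Fix a nonempty proper subset $J$, and take $i'\in J$ and $j'\notin J$ from Lemma 5. Call a resting iteration $k$ an *exit* if $k$ rests at a set with index in $J$ and $k^+$ does not. Define an *entry* in the opposite way. Exits and entries alternate, so their numbers in $[K,2K)$ differ by at most one.

Suppose that $k\in[K,2K)$ rests at $S_{i'}$ and some iteration in $(k,k+\ell]$ rests at $S_{j'}$. Then there is an exit in $[k,k+\ell)$. Each exit serves at most $\ell$ values of $k$, and at most $\ell$ values are served by exits after $2K-1$. The number of such $k$ is therefore at most

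$$\ell\,\big(2+\#\{\text{entries in }[K,2K)\}\big).$$

Take expectations, apply Propositions 4 and 3(c) with $\zeta$ in place of $\eta$, and use $\beta_{2K}/\beta_K\to1$. This gives

$$y_{i'}e^{-\beta(H(J)+2\zeta)}\le\ell\Big(2+l\,e^{-\beta(H(J)-2\zeta)}\sum_{q\notin J}y_q\Big).$$

Hence, for large $K$,

$$y_{i'}\le e^{5\zeta\beta}\Big(e^{\beta H(J)}+\sum_{q\notin J}y_q\Big).\tag{11}$$

The proposition is trivial if $i=j$. Otherwise, start with $J=\{1,\dots,l\}\setminus\{j\}$, and repeatedly remove the index $i'$ supplied by (11) until $i$ has been removed. Before each removal we have $i\in J$ and $j\notin J$, so $H(J)\le H_{ij}$. Each removal thus multiplies $e^{\beta H_{ij}}+\sum_{q\notin J}y_q$ by at most $1+e^{5\zeta\beta}$. It follows that

$$y_i\le(1+e^{5\zeta\beta})^l\,(e^{\beta H_{ij}}+y_j).$$

Since $y_j\le Ke^{\beta F_j}$, the proof is complete. $\square$

We can now prove the main result.

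**Theorem 7.** *Assume (2) and A1–A4, and run Algorithm 1 with Scheme S1 or S2 from any starting point.*

*(i) For all $\alpha,c>0$, w.p.1 $\liminf_k\|\nabla F(x_k)\|=0$ and $\{x_k\}$ has a stationary limit point.*

*(ii) Suppose that $\alpha<2$, or that $\alpha=2$ and $c<c^*$. For every $\epsilon>0$ there is $a>0$ such that, w.p.1,*

$$\#\{k\le n:F(x_k)>F^*+\epsilon\}=O\big(n\,e^{-a(\ln n)^{\alpha/2}}\big).\tag{12}$$

*Moreover, w.p.1, $\mathrm{dist}(x_k,X^*)\to0$ along a set of iterations of density one, and $\mathrm{dist}(\hat x_n,X^*)\to0$ as $n\to\infty$.*

*(iii) Suppose that $\Gamma>0$, and either $\alpha>2$, or $\alpha=2$ and $c>c^*$. Then $P(\liminf_kF(x_k)>F^*)>0$.*

*Proof.* (i) By Proposition 3(a), for each small $r$ there are infinitely many resting iterations w.p.1. Let $r\to0$ along a sequence, and use the compactness of the stationary set.

(ii) We may assume that $\epsilon$ is smaller than every positive $F_i$. The hypothesis implies that $\beta_K=O(\ln K)$ and $\lim_K\Gamma\beta_K/\ln K<1$. Choose $a\in(0,\epsilon/4]$ with $(\Gamma+4a)\beta_K\le\ln K$ for large $K$. Take $\eta=a$ and $r$ small.

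Call $n$ *bad* if $F(x_n)>\epsilon$. To a resting iteration $k$ assign the weight $\sum_{k\le n<k^+}w_n1_{\{n\text{ bad}\}}$. By Proposition 3(a) with $\nu=k+1$, its conditional mean is at most $C$ for large $k$.

If $k$ rests at a set with $F_i=0$, there is a better bound. Iteration $k$ is not bad, and no iteration in $(k,k^+)$ is bad before the first time $\nu\in(k,k^+]$ with $Z_\nu\ge\epsilon$. By Proposition 3(b), such a time exists with probability at most $e^{-\beta_k(\epsilon-a)}$. By (7), $Z_\nu\le\epsilon+1$. Proposition 3(a) then bounds the mean weight by $Ce^{-\beta_k(\epsilon-a)}$.

Let $\Sigma_K$ be the total weight of the resting iterations in $[K,2K)$. For each $i$ with $F_i>0$, apply Proposition 6 with an index $j$ such that $F_j=0$ and $H_{ij}-F_i\le\Gamma$. For large $K$ we obtain

$$E\,\Sigma_K\le Ce^{a\beta_K}\big(Ke^{-\epsilon\beta_K}+e^{\Gamma\beta_K}\big)\le CKe^{-3a\beta_K}.$$

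The series $\sum_q\exp(-a\beta_{2^q})$ converges. By Markov's inequality and the Borel–Cantelli lemma, w.p.1 $\Sigma_K\le Ke^{-2a\beta_K}$ for all large powers of two $K$.

Now $w_n$ is nonincreasing, and $\beta_K\ge\beta_n/2$ for $K\ge\sqrt n$. Summing over the powers of two up to $n$ gives, w.p.1,

$$w_n\,\#\{k\le n:k\text{ bad}\}\le O(1)+2\sqrt n+2ne^{-a\beta_n}.$$

Since $a\beta_n\le\frac14\ln n$ and $1/w_n=e^{o(\beta_n)}$, the count is $O(ne^{-a\beta_n/2})$. This is (12) after renaming $a$.

Apply (12) with $\epsilon=1,\frac12,\frac13,\dots$ A diagonal argument gives a set of density one along which $F(x_k)\to0$. By A2, $\mathrm{dist}(x_k,X^*)\to0$ along this set.

For large $n$, at least $n/2$ of the iterates up to $n$ lie in the compact set $\{F\le1\}$. Covering this set by finitely many small balls shows that the radius defining $\hat x_n$ tends to zero. For each $\epsilon$, the count in (12) is $o(n/\ln n)$, so the ball defining $\hat x_n$ eventually contains an iterate with $F\le\epsilon$. Hence $\mathrm{dist}(\hat x_n,X^*)\to0$.

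(iii) Let $j$ be an index attaining the maximum in the definition of $\Gamma$, and put $H=F_j+\Gamma$. Every path from $S_j$ to $X^*$ has height at least $H$. Let $J=\{i:H_{ij}<H\}$, which contains $j$.

By hypothesis, $\lim_K\Gamma\beta_K/\ln K\in(1,\infty]$. We can therefore choose $H'<H$ and $a>0$ such that, for large $K$,

$$Ke^{-\beta_K(H'-F_j)}\le e^{-3a\beta_K},\qquad H'-H_{ij}\ge3a\quad(i\in J).$$

Take $\eta=a$ and $M=H$. Take $r$ small enough for the preceding propositions and for $H'+Cr<H$, with $C$ as in (9).

Call $k$ an *escape* if it rests at some $S_i$ with $i\in J$ and $\max_{k<n\le k^+}Z_n\ge H'$. By Propositions 3(b) and 6, the $P_K$-expected number of escapes in $[K,2K)$ is at most

$$\sum_{i\in J}U_ie^{-\beta_K(H'-F_i-a)}\le2l\,e^{-a\beta_K}.$$

Sum this bound over $K,2K,4K,\dots$ It follows that there is $K_1$ such that, for all $K\ge K_1$ and all histories, with $P_K$-probability at least $1/2$ no iteration $k\ge K$ is an escape.

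By Propositions 3(a) and 4, some deterministic $K\ge K_1$ rests at $S_j$ with positive probability. So with positive probability $K$ rests at $S_j$ and no $k\ge K$ is an escape.

On this event, (9) and induction show that every later resting iteration rests at a set with index in $J$. They also show that every later iterate is joined to $S_j$ by a path of height at most $H'+Cr<H$. The iterates are therefore bounded. If they had a limit point in $X^*$, adding a short segment would give a path from $S_j$ to $X^*$ of height less than $H$, which is impossible. Hence $\liminf_kF(x_k)>0$. $\square$

Theorem 7 indicates how to choose the sample size. Any $\alpha<2$ works without knowledge of $\Gamma$ or of the noise distribution. If an upper bound on $\Gamma$ is known, the choice $\alpha=2$ and $c<c^*$ makes the fraction of iterations with $F(x_k)>F^*+\epsilon$ decay like a power of $n$. Under S1, iteration $k$ uses $O((\ln k)^\alpha)$ replications on average, including the pilot, and

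$$E_k[N_k]\,\Delta_k^2=O\big((\ln\ln k)^{-2}\big).$$

By Proposition 2, on bounded sets the outcome of a poll is asymptotically uniform on $\mathscr D_0$. Convergence thus comes from the accumulated bias of many nearly uninformative comparisons, and a reliable individual decision is never required.

## 5 AN EXAMPLE

The following example is analytical; we report no simulation experiments. Let $p=1$, $\mathscr D=\{1,-1\}$, $\phi=2$, and $\theta=1/2$. Then $\mu=3/(2\sqrt\pi)$ and $\gamma=9/(2\sqrt\pi)$. Take

$$F(x)=\frac{x^2}2+x-\frac32\ln(1+x^2)-\arctan x,\qquad F'(x)=\frac{x(x+2)(x-1)}{1+x^2}.$$

The global minimizer is $-2$, with $F(-2)\approx-1.307$. A local maximum $F(0)=0$ separates it from the local minimizer $1$. Hence

$$\Gamma=-F(1)=\frac32\ln2+\frac\pi4-\frac32\approx0.325,\qquad c^*=\frac{4\pi}{81\,\Gamma^2}\approx1.47.$$

Let $f(x,\xi)=F(x)+\sigma(x)\xi$, where $\xi$ has mean zero, variance one, and a finite third absolute moment. Let $\sigma=10$ on $(-\infty,-0.1]$ and $\sigma=1$ on $[0,\infty)$, with linear interpolation in between. Under S1 with $N_k\approx1.4\,\hat\sigma_k^2\ln^2k$, the reported solution converges to $-2$ w.p.1. With $N_k\approx1.5\,\hat\sigma_k^2\ln^2k$, the point $-2$ fails to be a limit point with positive probability.

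The example also shows that the variance estimate cannot be dropped from S1. Suppose that $\hat\sigma_k^2$ is replaced by $1$. Scaling the scores by $b_k/\sigma(x_k)$ in the proof of Proposition 2 gives that proposition with $F$ replaced by

$$\tilde F(x)=\int_0^x\frac{F'(y)}{\sigma(y)}\,dy.$$

The later proofs use the simulation only through Proposition 2, and $\tilde F$ satisfies A1–A3. So Theorem 7 holds for $\tilde F$. Since $0\le F'\le0.22$ on $[-0.1,0]$, we have

$$\tilde F(-2)\ge-0.022-0.131>-\Gamma=\tilde F(1).$$

For $\alpha<2$, the reported solution then converges w.p.1 to $1$, which is the wrong minimizer of $F$.

## 6 CONCLUSIONS

Under A1–A4, GSS with capped steps and a variance-adjusted sample size below the threshold $c^*\hat\sigma_k^2\ln^2k$ spends asymptotically all of its iterations near the global minimizers. When $\Gamma>0$, the constant $c^*$ cannot be increased for this method. The same threshold holds under bounded variance alone if Gaussian noise is added to the estimates.

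The critical case $\alpha=2$, $c=c^*$ remains open. Convergence along the whole sequence is proved for the reported solution, and is not claimed for the iterates themselves. As with simulated annealing, the guarantee is asymptotic and does not imply good performance under a small budget. It would be of interest to weaken A3, and to treat common random numbers without added noise.
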